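\documentclass[12pt]{article}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\I}{\mathbf{I}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Testing for replicability in a follow-up study when the variance explained replaces the number of features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an independent follow-up study examines a few of the $m$ features of a primary study, existing replicability procedures adjust the primary $p$-values for a number of hypotheses proportional to $m$. We show that $m$ can be removed. Suppose that the features are tested against one outcome and are uncorrelated in the follow-up population. For a feature with a normal follow-up score $z$ based on $n$ subjects, it suffices to adjust for $n/(z^2-1)$ hypotheses, at the price of a somewhat higher cutoff for $z$. Correlated features cost a factor that depends on their correlations, and there is a distribution-free version for bounded data. The directional family-wise error rate is controlled for any selection rule and any dependence within the studies. The directional false discovery rate is controlled under independence and stable selection. In the independent normal model the adjustment is asymptotically optimal up to an explicit constant. In that model we also find when the follow-up study alone establishes replicability. If at most $K$ features with primary $p$-values at most $t$ are followed up, the worst-case replicability false discovery rate of the level $q$ Benjamini--Hochberg procedure tends to $1-(1-q)e^{-\lambda}$ as $K\to\infty$, $t\to0$ and $nt/(2\log K)\to\lambda$.
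\end{abstract}

\section{Introduction}

We consider the setting where a primary study examines a large number $m$ of features, and an independent follow-up study examines only a few selected ones. The aim is to discover the features that have an effect in the same direction in both studies.

The procedures for this design in \cite{BH13,HBB14,HBBS15} adjust the follow-up $p$-values for the number of features followed up, and the primary $p$-values for $m$. The second adjustment can be eased by guessing a lower bound $l_{00}$ on the fraction of features that are null in both studies, but it stays proportional to $m$ whatever the guess. Later methods obtain a smaller adjustment by screening each study with the other \cite{BH18,ZSR18,Wang22}; see \cite{BH23} for a review. They use data on all the features in both studies, which this design does not provide.

Our starting point is the result of Heller, Bogomolov, Benjamini and Sofer \cite{HBBS15} that the primary study may choose the direction of testing at no cost (see \cite{DSD25} for related results with more studies). One explanation is that only one of the two directions can be true in the follow-up population. The follow-up study rules out the other, so the primary study has to be protected against a single claim per feature. What counts, then, is the number of claims that the follow-up population could support at the same time.

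That number is limited, however large $m$ is. By Bessel's inequality, at most $1/\rho^2$ uncorrelated features can each explain a fraction $\rho^2$ of the variance of an outcome. We show that $1/\rho^2$ can take the place of $m$, and that $\rho^2$ may be estimated from the follow-up data of the selected feature alone. Suppose that the features are uncorrelated and $R_1$ of them are followed up. Let $p_1$ be a one-sided primary $p$-value, and let $Z\sim N(\sqrt n\rho,1)$ be the follow-up score in the same direction. Declare the finding replicated if
\begin{equation}\label{intro-rule}
Z\ge y_{\alpha_2/R_1}\qquad\text{and}\qquad p_1\le \alpha_1\,\frac{Z^2-1}{n},
\end{equation}
where $y_u$ is an explicit cutoff whose normal tail probability is $(1-o(1))u$ as $u\to0$. Then the directional family-wise error rate (FWER) is at most $\alpha_1+\alpha_2$, for any selection rule and any dependence within the studies. Neither $m$ nor $l_{00}$ is needed, and $m$ may be infinite.

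Sections \ref{sec-shares}--\ref{sec-FWER} develop this rule, its false discovery rate (FDR) counterpart, and versions for correlated features and for bounded data. Section \ref{sec-opt} shows that in the normal model the primary threshold is optimal up to a constant for large $Z$. It also characterizes, in any model, the valid threshold rules for following up one claim.

Section \ref{sec-only} concerns the common practice of testing the selected features in the follow-up study only. As stressed in \cite{HBB14}, this does not in general establish replicability. We show that asymptotically it does if the selection threshold $t$ is small relative to $1/n$. In the independent normal model with $K\to\infty$ follow-up tests, the exact condition is $nt=o(\log K)$. For independent features and a binary outcome, $nt\to0$ suffices for non-directional claims, for every valid follow-up analysis and with no model for the outcome.

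Several ingredients are known. Tosh et al.\ \cite{Tosh21} collect inequalities showing that many unrelated features cannot all have large effects on one outcome, and use them to question published effect sizes. Weighted testing is studied in \cite{GRW06}, and \cite{IWR24} allows independent random weights that are normalized only in expectation. Our weights need not have a bounded total expectation, since the excess is charged to the few follow-up tests. The FDR proofs use the leave-one-out and harmonic sum arguments of \cite{BY01,BH13}. To our knowledge, the use of the variance bound to remove $m$ from replicability analysis is new.

\section{Notation}\label{sec-notation}

The features are indexed by a finite or countable set of size $m$, fixed in advance. Each feature has a finite or countable set of mutually exclusive \emph{claims}. In the main case these are $(j,1)$ and $(j,-1)$, which state that feature $j$ has a positive or a negative association with the outcome. Each claim $a$ is true or false in each study, and it is \emph{replicated} if it is true in both.

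The primary study gives $p$-values $p_{1a}\in(0,1]$, with $\Pr(p_{1a}\le x)\le x$ for all $x>0$ if $a$ is false in that study. A \emph{selection rule} maps the primary data to a finite set $\cR_1$ of claims, at most one per feature. Let $R_1=|\cR_1|$. Follow-up statistics are defined for all claims but observed only for those in $\cR_1$. Throughout, they are independent of the primary data.

If $R$ claims are declared replicated and $S$ of them are indeed replicated, the directional error rates are
$$FWER=\Pr(R-S>0),\qquad FDR=E\left(\frac{R-S}{\max(R,1)}\right).$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $z_u=\Phi^{-1}(1-u)$, $x_+=\max(x,0)$ and $H_K=\sum_{k=1}^K1/k$.

The follow-up study has $n$ subjects. In its population, feature $X_j$ has correlation $\rho_j$ with the outcome $Y$, and the claim $(j,s)$ is true if $s\rho_j>0$. In the \emph{independent normal model} the follow-up scores are independent, with
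\begin{equation}\label{normal-model}
Z_j\sim N(\sqrt n\rho_j,1),\qquad \sum_j\rho_j^2\le1,
\end{equation}
and the $\rho_j$ are otherwise arbitrary. This is the usual large-sample description of uncorrelated features with small effects. Where we use it, we take it as exact.

\section{Shares and their estimation}\label{sec-shares}

{\noindent\bf Definition. }{\sl A share assigns to each possible follow-up distribution numbers $w_a\ge0$ such that $\sum_aw_a\le1$, and $w_a=0$ if $a$ is false in the follow-up study.}

\medskip
The assumption on $l_{00}$ in \cite{HBBS15} gives the \emph{counting share}, which equals $1/\{m(1-l_{00})\}$ for each claim that is true in the follow-up study. The next share needs no assumption on the effects.

\begin{lemma}\label{lem-share}
Let $C_{jk}$ be the correlation of $X_j$ and $X_k$ in the follow-up population. Fix $\tau\in[0,1)$ and numbers $\ell_j\ge\sum_k(|C_{jk}|-\tau)_+$. Then
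$$w_{(j,s)}=\frac{(\rho_j^2-\tau)_+}{\ell_j}\,\I[s\rho_j>0]$$
is a share. For uncorrelated features we may take $\tau=0$ and $\ell_j=1$.
\end{lemma}

For $\tau=0$ this is Selberg's inequality \cite{Bombieri71}. A positive $\tau$ allows small correlations to be ignored, as in Johnson's bound \cite{Johnson62}. Only the $\ell_j$ of the selected features will be needed.

Shares are unknown and must be estimated. The estimate may depend on an error probability $u$, which will be paid from the error level of the follow-up study.

\medskip
{\noindent\bf Definition. }{\sl Follow-up statistics $W_a(u)\ge0$, non-decreasing in $u\in(0,1)$, form a valid estimate of $w_a$ if for each follow-up distribution there is a non-increasing function $\Gamma_a\ge0$ with $\int_0^\infty\Gamma_a(x)\,dx\le w_a$ and}
\begin{equation}\label{valid}
\Pr(W_a(u)\ge x)\le u+\Gamma_a(x)\qquad\text{for all }x>0,\ 0<u<1.
\end{equation}

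Roughly, outside an event of probability $u$ the estimate has mean at most $w_a$. For $u\le0.15$, let $\delta_u$ be the positive root of
$$\delta^2\Phi(z_u)=(2\delta+z_u)\phi(z_u),$$
and let $y_u=z_u+\delta_u$. For larger $u$ let $y_u=y_{0.15}$. Since $z_u\delta_u\to0$, we have $\{1-\Phi(y_u)\}/u\to1$ as $u\to0$. The pair $(z_u,y_u)$ is about $(1.96,2.37)$ at $u=0.025$, and about $(3.29,3.37)$ at $u=0.0005$.

\begin{lemma}\label{lem-est}
The following estimates are valid.
\begin{enumerate}
\item For any share, a non-negative lower confidence bound $W_a(u)$ that is non-decreasing in $u$ and satisfies $\Pr(W_a(u)>w_a)\le u$.
\item For the share in Lemma \ref{lem-share} with $\tau=0$, if $Z_j\sim N(\sqrt n\rho_j,1)$,
\begin{equation}\label{est-normal}
W_{(j,s)}(u)=\frac{Z_j^2-1}{n\ell_j}\,\I[sZ_j\ge y_u].
\end{equation}
\item Suppose that the subjects are independent and identically distributed, the features are uncorrelated with mean zero, and $|X_j|,|Y|\le1$. Let $\beta_j=E(X_jY)$, with sample version $\hat\beta_j$. For the share $w_{(j,s)}=(s\beta_j)_+^2$,
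$$W_{(j,s)}(u)=\tfrac12\hat\beta_j^2\;\I\left[s\sqrt n\hat\beta_j\ge1+\sqrt{2\log(1/u)}\right].$$
\end{enumerate}
\end{lemma}

See Appendix \ref{app-lemmas} for the proofs of both lemmas. Item 3 applies, for example, to all $2^d-1$ main effects and interactions of $d$ independent fair $\pm1$ factors.

\section{FDR replicability from follow-up with estimated shares}\label{sec-FDR}

\subsection{Computation of $r$-values for FDR-replicability}\label{subsec-rvalues}

\begin{enumerate}
\item Data input: the set $\cR_1$, and for each $a\in\cR_1$ the $p$-value $p_{1a}$ and a valid estimate $W_a(\cdot)$ of a share chosen in advance.
\item Parameter input: $c_2\in(0,1)$, the part of the error level given to the follow-up study.
\item For a level $q\in(0,1)$, put $q_1=(1-c_2)q$ and $q_2=c_2q$.
\begin{enumerate}
\item Say that $a\in\cR_1$ \emph{passes at} $r\in\{1,\ldots,R_1\}$ if
\begin{equation}\label{pass}
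p_{1a}\le r\,q_1\,W_a(rq_2/R_1).
\end{equation}
\item Let $R$ be the largest $r$ such that at least $r$ claims pass at $r$, and let $\cR_2(q)$ be the set of claims that pass at $R$. If there is no such $r$, let $R=0$ and $\cR_2(q)=\emptyset$.
\end{enumerate}
\item The FDR $r$-value of $a$ is $\inf\{q:a\in\cR_2(q)\}$, or one if this set is empty.
\end{enumerate}

\subsection{The level $q$ directional FDR replicability procedure}

The procedure declares the claims in $\cR_2(q)$ replicated. The right side of (\ref{pass}) is non-decreasing in $r$ and $q$, so $|\cR_2(q)|=R$ and these sets increase with $q$.

Following \cite{HBB14}, we call a selection rule \emph{stable} if $\cR_1$ does not change when the primary data of one feature are altered in a way that keeps its selected claim selected. We say that a study has \emph{independent data} if its data split into independent parts, one per feature, and the statistics of each feature are computed from its own part.

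\begin{theorem}\label{thm-FDR}
For any share and any valid estimate, the directional FDR of the procedure is at most
\begin{enumerate}
\item $q$, if both studies have independent data and the selection rule is stable;
\item $H_Kq_1+q_2$, if the follow-up study has independent data and $R_1\le K$ for a fixed $K$;
\item $H_Kq$, if $R_1\le K$ for a fixed $K$.
\end{enumerate}
In items 2 and 3 the selection rule and the dependence within the primary study are arbitrary.
\end{theorem}

See Appendix \ref{app-control} for a proof. The same bounds hold for the claims with $r$-values at most $q$, by bounded convergence as the level decreases to $q$.

With the counting share and $W_a(u)=\I[p_{2a}\le u]/\{m(1-l_{00})\}$, where $p_{2a}$ is the follow-up $p$-value, we obtain the procedure of \cite{HBBS15}. The only difference is that their constant $(1-c_2)/\{1-l_{00}(1-c_2q)\}$ becomes $(1-c_2)/(1-l_{00})$, which is at least as large. The number of exclusive claims per feature plays no role. The primary study may therefore choose a best treatment or a ranking as freely as it chooses a direction.

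\section{FWER replicability from follow-up with estimated shares}\label{sec-FWER}

The level $\alpha=\alpha_1+\alpha_2$ procedure declares $a\in\cR_1$ replicated if
\begin{equation}\label{bonf}
p_{1a}\le\alpha_1W_a(\alpha_2/R_1).
\end{equation}
With $\alpha_2=c_2\alpha$, the FWER $r$-value is the infimum of the levels at which this holds. With the estimate (\ref{est-normal}) and $\ell_j=1$, this is rule (\ref{intro-rule}).

\begin{theorem}\label{thm-FWER}
For any share and any valid estimate, procedure (\ref{bonf}) satisfies $FWER\le E(R-S)\le\alpha$. This holds for any selection rule and any dependence within each study.
\end{theorem}

See Appendix \ref{app-control} for the proof. For a sense of scale, the first example in \cite{HBB14} has $m=444{,}882$ and $n=6167$, and the guess $l_{00}=0.8$ leaves about $89{,}000$ hypotheses to adjust for. A hypothetical feature with $Z_j=5$ and $\ell_j=10$ would be adjusted for $n\ell_j/(Z_j^2-1)\approx2600$ hypotheses, without any such guess.

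\begin{remark}
There is no gain for features with $\rho_j^2<\ell_j/m$. If $m$ is known, one may replace the fraction in (\ref{est-normal}) by its average with $1/m$. The proof of Lemma \ref{lem-est} shows that this is a valid estimate of the average of the two shares (with $l_{00}=0$). If several outcomes are examined, the shares must be divided by their number.
\end{remark}

\section{Optimality}\label{sec-opt}

Consider model (\ref{normal-model}). Say that a procedure \emph{accepts} $(r,t,x)$ if, whenever exactly $r$ claims $(j,1)$ are followed up, all with primary $p$-value at most $t$ and $Z_j\ge x$, it declares all of them replicated. For $x\ge y_{c_2q}$, the procedure of Section \ref{sec-FDR} with estimate (\ref{est-normal}) and $\ell_j=1$ accepts $(r,t,x)$ for
\begin{equation}\label{ours}
t=(1-c_2)\,q\,r\,\frac{x^2-1}{n}.
\end{equation}

\begin{theorem}\label{thm-lower}
Suppose that a procedure accepts $(r,t,x)$, where $0<t\le1$ and $x>0$. Suppose also that it controls the directional FDR at level $q$ in model (\ref{normal-model}), for all primary studies with independent data and all stable selection rules. Let $b\ge0$, $M=\lfloor n/(x+b)^2\rfloor$ and $\gamma=\Phi(b)^r$. If $r<M\le m$ and $\gamma>q$, then
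$$t\le\frac{r}{M-r}\log\frac{\gamma}{\gamma-q}.$$
In particular, if $r$ and $q$ are fixed, $x\to\infty$ and $m\ge n/x^2\to\infty$, then
$$t\le(1+o(1))\,\log\left(\frac1{1-q}\right)r\,\frac{x^2}{n}.$$
\end{theorem}

See Appendix \ref{app-opt} for a proof. The ratio of the last bound to (\ref{ours}) tends to $-\log(1-q)/\{(1-c_2)q\}$, which is less than $1.03/(1-c_2)$ at $q=0.05$. For large $x$ we may take $c_2$ small.

The next result shows that condition (\ref{valid}) is essentially forced, in any model.

\begin{theorem}\label{thm-dual}
Suppose that there are finitely many claims, at most one is followed up, and it is declared replicated if $p_{1a}\le h_a$, where $h_a\in[0,1]$ is any follow-up statistic. Fix the follow-up distribution. Let $u_0$ be the largest value of $\Pr(h_a>0)$ over the claims that are false under it, or zero if there are none. The supremum of the FWER over primary truth values, joint distributions of valid primary $p$-values, and selection rules is
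\begin{equation}\label{dual}
\min_{u_0\le u\le1}\left\{u+\sum_a\int_0^1\{\Pr(h_a\ge x)-u\}_+\,dx\right\}.
\end{equation}
If this is at most $\alpha$ for every follow-up distribution in the model, then the rule has the form (\ref{bonf}) with $\alpha_1=\alpha_2=\alpha$, for some share and some valid estimate.
\end{theorem}

See Appendix \ref{app-opt} for the proof, which uses the maximally dependent coupling of \cite{LR76}. Thus Theorem \ref{thm-FWER} accounts for every valid rule of this type, up to a factor of two in the level.

\section{Replicability from the follow-up data alone}\label{sec-only}

Suppose now that the primary study is used only for selection. At most $K$ directional claims are followed up, all with $p_{1a}\le t$. The \emph{follow-up-only procedure} applies the level $q$ Benjamini--Hochberg (BH) procedure \cite{BH95}, with critical values $rq/K$, to their follow-up $p$-values $1-\Phi(sZ_j)$. We count a discovery as false unless it is true in both studies.

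\begin{theorem}\label{thm-only}
Assume model (\ref{normal-model}) and fix $q\in(0,1)$.
\begin{enumerate}
\item For any such selection rule, any dependence within the primary study and any $q'\in(q,1)$, the follow-up-only procedure has
$$FDR\le q'+nt\,\sup_{\theta>0}\frac{\{\Phi(\theta-z_{q/K})-q'/K\}_+}{\theta^2}.$$
\item Let $F(n,t,K)$ be the supremum of its FDR over $m$, the $\rho_j$, the primary studies with independent data, and the selection rules. If $K\to\infty$, $t\to0$ and $nt/(2\log K)\to\lambda\in[0,\infty]$, then
$$F(n,t,K)\to1-(1-q)e^{-\lambda}.$$
\end{enumerate}
\end{theorem}

See Appendix \ref{app-only} for a proof. The limit equals the nominal level exactly when $\lambda=0$. The bound grows with $n$ because a larger follow-up study can confirm more features, and so more of them may have passed the primary threshold by chance.

For non-directional claims the phenomenon depends neither on normality nor on the procedure. Let $m$ be finite, let the follow-up subjects be independent and identically distributed, and let $X_1,\ldots,X_m$ be mutually independent. Each $X_j$ may be a vector, such as a block of linked markers. Call $j$ \emph{null in the follow-up study} if $X_j$ is independent of $Y$ and the other features jointly. Let $N$ be the set of features that are null in the primary study. A discovery is a false replicability claim if the feature is null in either study.

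A \emph{level $q$ follow-up analysis} receives a set $J$ of features and the follow-up data on $(X_J,Y)$. It must control the FDR at level $q$ for the hypotheses that $X_j$ is independent of $(Y,X_{J\setminus\{j\}})$, $j\in J$, under every distribution with independent features. BH with permutation $p$-values is an example.

\begin{theorem}\label{thm-info}
In this setting, suppose that each feature in $N$ is selected with probability at most $t$. Let $\eta=nt\,I(X;Y)$, where $I(X;Y)$ is the mutual information between all the features and the outcome of one follow-up subject. Then every level $q$ follow-up analysis has replicability FDR at most
$$q+\sqrt{2q\eta}+2\eta.$$
The same holds with FWER in place of FDR throughout. Conversely, if $nt\to\infty$, there are models with a binary outcome, and level $q$ follow-up analyses, for which the replicability FDR tends to one.
\end{theorem}

See Appendix \ref{app-info} for the proof, which uses a form of Shearer's inequality \cite{CGFS86}. For a binary outcome $\eta\le nt\log2$, whatever the number of features and their interactions.

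\appendix

\section{Proofs of Lemmas \ref{lem-share} and \ref{lem-est}}\label{app-lemmas}

\paragraph{Lemma \ref{lem-share}.}
Standardize the features and the outcome. Take any finite set of features with $\rho_j^2>\tau$ and $\ell_j<\infty$. Put $b_j=(\rho_j^2-\tau)^{1/2}$, $v_j=b_j/\ell_j$, $V=\sum_jv_j$ and $T=\sum_jb_j^2/\ell_j$. We must show that $T\le1$.

Apply the Cauchy--Schwarz inequality to $Y$ and $\sum_jv_j\,\mathrm{sign}(\rho_j)X_j$, and use $v_jv_k\le(v_j^2+v_k^2)/2$. This gives
$$\Big(\sum_jv_j|\rho_j|\Big)^2\le\sum_{j,k}v_jv_k|C_{jk}|\le\tau V^2+\sum_jv_j^2\ell_j=\tau V^2+T.$$
On the other hand, $|\rho_j|$ is the length of the plane vector $(\sqrt\tau,b_j)$. By the triangle inequality the left side is at least $\tau V^2+T^2$. Hence $T^2\le T$.

\paragraph{Lemma \ref{lem-est}, item 1.}
Take $\Gamma_a(x)=\I[x\le w_a]$.

\paragraph{Item 2.}
It suffices to consider $u\le0.15$, for which $y_u>z_u>1$. For $y>1$ define
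$$D(\theta,y)=\int_{-\infty}^y(x^2-1)\phi(x-\theta)\,dx=\theta^2\Phi(y-\theta)-(\theta+y)\phi(y-\theta).$$
If $Z\sim N(\theta,1)$, then $E(Z^2-1)=\theta^2$, so
\begin{equation}\label{mean}
E\{(Z^2-1)\I[Z\ge y]\}=\theta^2-D(\theta,y).
\end{equation}
We have $D(0,y)<0$, and $D(\delta_u,y_u)=0$ by the definition of $\delta_u$.

Let $f(\theta)=e^{\theta^2/2+\theta}D(\theta,y_u)=\int_{-\infty}^{y_u}(x^2-1)\phi(x)e^{\theta(x+1)}dx$. Then
$$\frac{d}{d\theta}\left\{e^{-2\theta}f'(\theta)\right\}=\int_{-\infty}^{y_u}(x^2-1)^2\phi(x)e^{\theta(x-1)}dx>0.$$
So $f'$ changes sign at most once, from negative to positive. Since $f(0)<0=f(\delta_u)$,
\begin{equation}\label{sign}
D(\theta,y_u)<0\ \text{ for }0\le\theta<\delta_u,\qquad D(\theta,y_u)>0\ \text{ for }\theta>\delta_u.
\end{equation}

We first check monotonicity in $u$. Suppose that $y_u<y_v$. As $D$ is strictly increasing in $y>1$, we have $D(\delta_u,y_v)>0$, and so $\delta_u>\delta_v$ by (\ref{sign}). Then $z_u=y_u-\delta_u<y_v-\delta_v=z_v$, that is, $u>v$. Hence $y_u$ is non-increasing in $u$, and $W_a(u)$ is non-decreasing.

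Now let $a=(j,s)$ and $\theta=s\sqrt n\rho_j$. If $\theta\le\delta_u$, then
$$\Pr(W_a(u)>0)=\Phi(\theta-y_u)\le\Phi(-z_u)=u.$$
If $\theta>\delta_u$, then $EW_a(u)\le\theta^2/(n\ell_j)=w_a$ by (\ref{mean}) and (\ref{sign}). Let $W^*$ be the supremum of $W_a(u)$ over the $u$ with $\delta_u<\theta$, or zero if there are none. By monotone convergence $EW^*\le w_a$. So (\ref{valid}) holds with $\Gamma_a(x)=\Pr(W^*\ge x)$.

\paragraph{Item 3.}
Since $|\beta_j|\le|\rho_j|$, the $w_a$ form a share by Lemma \ref{lem-share}. Let $\theta=s\sqrt n\beta_j$. If $\theta\le1$, Hoeffding's inequality gives $\Pr(W_a(u)>0)\le u$, and we take $\Gamma_a=0$. If $\theta>1$, then $E\hat\beta_j^2/2\le(\beta_j^2+1/n)/2\le w_a$, and we take $\Gamma_a(x)=\Pr(\hat\beta_j^2/2\ge x)$.

\section{Proofs of Theorems \ref{thm-FDR} and \ref{thm-FWER}}\label{app-control}

Let $\mathcal F$ be the set of claims that are not replicated. For $a\in\mathcal F$ and $c>0$,
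\begin{equation}\label{basic}
E\,\Gamma_a(p_{1a}/c)\le c\,w_a.
\end{equation}
Indeed, if $a$ is false in the follow-up study, then $w_a=0$ and $\Gamma_a$ vanishes on $(0,\infty)$. Otherwise $a$ is false in the primary study. Since $\Gamma_a$ is non-increasing, the left side is then at most $\int_0^1\Gamma_a(p/c)\,dp\le cw_a$.

\paragraph{Theorem \ref{thm-FWER}.}
Condition on the primary data and apply (\ref{valid}), then (\ref{basic}):
$$E(R-S)\le E\sum_{a\in\mathcal F\cap\cR_1}\left\{\frac{\alpha_2}{R_1}+\Gamma_a\Big(\frac{p_{1a}}{\alpha_1}\Big)\right\}\le\alpha_2+\alpha_1\sum_aw_a\le\alpha.$$

\paragraph{Theorem \ref{thm-FDR}, items 1 and 2.}
For $a\in\cR_1$, let $R^{(a)}$ be the largest $r\in\{1,\ldots,R_1\}$ such that at least $r-1$ claims other than $a$ pass at $r$. Always $R^{(a)}\ge R$. If $a\in\cR_2(q)$, then $a$ passes at $R$ and hence at $R^{(a)}$, so $R=R^{(a)}$.

The number $R^{(a)}$ is determined by the primary data and the follow-up data of the other features. These are independent of $W_a(\cdot)$. Conditioning on them and applying (\ref{valid}) gives
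\begin{align}
FDR&\le E\sum_{a\in\mathcal F\cap\cR_1}\frac{\I[a\text{ passes at }R^{(a)}]}{R^{(a)}}\notag\\
&\le q_2+\sum_{a\in\mathcal F}E\left\{\frac{\I[a\in\cR_1]}{R^{(a)}}\,\Gamma_a\Big(\frac{p_{1a}}{R^{(a)}q_1}\Big)\right\}.\label{split}
\end{align}

For item 1, fix $a\in\mathcal F$ and condition on the data of all other features in both studies. By stability, $\cR_1$ takes a single value on the event $\{a\in\cR_1\}$. Its other members belong to other features, so $R^{(a)}$ also takes a single value $r$ on this event. The conditioning does not change the distribution of $p_{1a}$. By (\ref{basic}) with $c=rq_1$, the term of $a$ in (\ref{split}) is at most $q_1w_a$. Summing gives $FDR\le q_2+q_1$.

For item 2, let $\pi_r=1/\{r(r+1)\}$ for $r<K$ and $\pi_K=1/K$. Then $\sum_{r=k}^K\pi_r=1/k$ and $\sum_{r=1}^Kr\pi_r=H_K$. So for any non-negative non-decreasing sequence $g_1,\ldots,g_K$,
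\begin{equation}\label{harmonic}
\max_{k\le K}\frac{g_k}{k}\le\sum_{r=1}^K\pi_rg_r.
\end{equation}
Take $g_r=\Gamma_a(p_{1a}/(rq_1))$. By (\ref{basic}), the term of $a$ in (\ref{split}) is at most $H_Kq_1w_a$. Summing gives the result.

\paragraph{Item 3.}
For $a\in\cR_1$, apply (\ref{harmonic}) with $g_r=\I[a\text{ passes at }\min(r,R_1)]$. This bounds $\I[a\in\cR_2(q)]/\max(R,1)$ by $\sum_r\pi_rg_r$. Given the primary data, $g_r$ has mean at most $rq_2/R_1+\Gamma_a(p_{1a}/(rq_1))$. Summing over $a\in\mathcal F\cap\cR_1$ and using (\ref{basic}), we get $FDR\le\sum_r\pi_r\,r(q_2+q_1)=H_Kq$.

\section{Proofs of Theorems \ref{thm-lower} and \ref{thm-dual}}\label{app-opt}

\paragraph{Theorem \ref{thm-lower}.}
Let $\rho_j=M^{-1/2}$ for $j\le M$ and $\rho_j=0$ otherwise. Then $EZ_j\ge x+b$ for $j\le M$. In the primary study, let the first $M-r$ features be null, with independent uniform right-sided $p$-values. Let the next $r$ features have positive effects and right-sided $p$-values at most $t$. Select the claims $(j,1)$ for the first $r$ indices whose right-sided $p$-value is at most $t$. This rule is stable.

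The number of selected claims that are not replicated is $\min(B,r)$, where $B\sim\mathrm{Bin}(M-r,t)$. Given the primary data, all $r$ selected scores are at least $x$ with probability at least $\gamma$, and all $r$ claims are then declared. Since $\min(B/r,1)\ge1-(1-1/r)^B$,
$$q\ge\gamma\left\{1-(1-t/r)^{M-r}\right\}\ge\gamma\left\{1-e^{-(M-r)t/r}\right\}.$$
Solving for $t$ gives the first bound. For the second take $b=\sqrt x$.

\paragraph{Theorem \ref{thm-dual}.}
Let $G_a(x)=\Pr(h_a\ge x)$, and let $\mathcal T$ be the set of claims that are true in the follow-up study. For $u\ge u_0$ and $a\notin\mathcal T$, the function $(G_a-u)_+$ vanishes on $(0,1]$. Given the primary data, the probability of a false declaration is therefore at most
$$u+\sum_a\{G_a(p_{1a})-u\}_+,$$
where the sum is over the claims in $\mathcal T$ that are false in the primary study. Taking expectations shows that (\ref{dual}) is an upper bound.

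For the lower bound, let $V(u)=\sum_{a\in\mathcal T}|\{x\in(0,1]:G_a(x)>u\}|$, where $|\cdot|$ denotes length. This function is non-increasing and right-continuous, and $V(1)=0$. Let $u^*$ be the smallest $u\ge u_0$ with $V(u)\le1$. We choose numbers $v_a$, $a\in\mathcal T$, as follows. If $u^*=u_0$, let $v_a=|\{G_a>u^*\}|$. If $u^*>u_0$, then $V(u^*)\le1\le V(u^*-)$, so we can choose $v_a$ between $|\{G_a>u^*\}|$ and $|\{G_a\ge u^*\}|$ with $\sum_av_a=1$. In both cases $\sum_av_a\le1$ and
$$\int_0^{v_a}G_a(x)\,dx=u^*v_a+\int_0^1\{G_a(x)-u^*\}_+\,dx.$$

Make all claims in $\mathcal T$ false in the primary study, with uniform $p$-values such that the events $\{p_{1a}\le v_a\}$ are disjoint. Select $a$ on its event. If none of these events occurs and $u_0>0$, select a claim that attains $u_0$. Make that claim true in the primary study, with $p$-value $\varepsilon$. As $\varepsilon\to0$, the FWER tends to
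$$\sum_{a\in\mathcal T}\int_0^{v_a}G_a(x)\,dx+\Big(1-\sum_{a\in\mathcal T}v_a\Big)u_0=u^*+\sum_a\int_0^1\{G_a(x)-u^*\}_+\,dx.$$
This proves (\ref{dual}).

Finally, suppose that (\ref{dual}) is always at most $\alpha$. Then $u_0\le u^*\le\alpha$ and $\sum_a\int_0^1(G_a-\alpha)_+\le\alpha$. Put
$$W_a(u)=\frac{h_a}{\alpha}\,\I[u\ge\alpha],\qquad\Gamma_a(x)=\{G_a(\alpha x)-\alpha\}_+,\qquad w_a=\int_0^\infty\Gamma_a(x)\,dx.$$
Then $w$ is a share, (\ref{valid}) holds, and $h_a=\alpha W_a(\alpha)$.

\section{Proof of Theorem \ref{thm-only}}\label{app-only}

Write $z=z_{q/K}$, and $\theta_a=(s\sqrt n\rho_j)_+$ for $a=(j,s)$. Condition on the primary data. By the leave-one-out argument of Appendix \ref{app-control}, a selected claim $a$ that is not replicated contributes to the FDR at most
$$\max_{r\le K}\frac{\Phi(\theta_a-z_{rq/K})}{r}=\Phi(\theta_a-z).$$
The equality holds because, for $\theta\ge0$, the function $u\mapsto\Phi(\theta-z_u)$ vanishes at zero and has the non-increasing derivative $\exp(\theta z_u-\theta^2/2)$.

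Let $\mathcal N$ be the set of claims that are true in the follow-up study and false in the primary study. It contains at most one claim per feature, so $\sum_{a\in\mathcal N}\theta_a^2\le n$. Put $g(\theta)=\{\Phi(\theta-z)-q'/K\}_+$, and note that $g(0)=0$. The conditional FDR is at most
\begin{equation}\label{cond}
q'+\sum_{a\in\mathcal N}\I[p_{1a}\le t]\,g(\theta_a).
\end{equation}
Taking expectations gives item 1.

\paragraph{Upper bound in item 2.}
We may assume that $\lambda<\infty$. Recall that $z^2\sim2\log K$, so $nt/z^2\to\lambda$. Let $z'=z_{q'/K}$. For large $K$ we have $z'\ge1$, hence $\phi(z')\le2z'\{1-\Phi(z')\}$, and
$$(q'-q)/K\le(z-z')\phi(z')\le2z(z-z')q'/K.$$
Thus $g(\theta)=0$ for $\theta\le c/z$, where $c=(q'-q)/(2q')$. For fixed $\varepsilon\in(0,1)$ it follows that
$$\kappa:=\sup_{0<\theta\le(1-\varepsilon)z}\frac{g(\theta)}{\theta^2}\le\frac{z^2\Phi(-\varepsilon z)}{c^2}=o(z^{-2}).$$

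At most $n/\{(1-\varepsilon)z\}^2$ claims in $\mathcal N$ have $\theta_a>(1-\varepsilon)z$. Let $A$ be the event that all of them have $p_{1a}>t$. They belong to different features, so
$$\Pr(A)\ge(1-t)^{n/\{(1-\varepsilon)z\}^2}\to e^{-\lambda/(1-\varepsilon)^2}.$$
Bound the conditional FDR by (\ref{cond}) on $A$, and by one elsewhere. This gives
$$FDR\le1-(1-q')\Pr(A)+nt\kappa,$$
and $nt\kappa\to0$. These bounds are uniform over the configurations. Letting $\varepsilon\to0$ and $q'\to q$ gives $\limsup F\le1-(1-q)e^{-\lambda}$.

\paragraph{Lower bound in item 2.}
Take $M=\lfloor n/\{(1+\varepsilon)z\}^2\rfloor$ features with $\sqrt n\rho_j=(1+\varepsilon)z$. Let them be null in the primary study, with independent uniform right-sided $p$-values. Add $K$ features with $\rho_j=0$, positive primary effects and right-sided primary $p$-values at most $t$. Select the claims $(j,1)$ for the first $K$ indices whose $p$-value is at most $t$. No claim is replicated, so $FDR=\Pr(R>0)$.

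With probability $(1-t)^M\to e^{-\lambda/(1+\varepsilon)^2}$, none of the first $M$ features is selected. The $K$ follow-up $p$-values are then independent and uniform, and BH makes a discovery with probability $q$ \cite{Simes86}. Otherwise it makes a discovery with probability at least $\Phi(\varepsilon z)\to1$. Letting $\varepsilon\to0$ completes the proof, including the case $\lambda=\infty$.

\section{Proof of Theorem \ref{thm-info}}\label{app-info}

Let $U=(Y,X_{N^c})$. For $j\in N$ let $d_j=I(X_j;U,X_{\{k\in N:k<j\}})$. By the chain rule and the independence of the features,
$$\sum_{j\in N}d_j=I(X_N;U)=I(X_N;Y\mid X_{N^c})\le I(X;Y).$$
In the same way, for any $B\subseteq N$,
\begin{equation}\label{shearer}
I(X_B;U)=\sum_{j\in B}I(X_j;U,X_{\{k\in B:k<j\}})\le\sum_{j\in B}d_j.
\end{equation}

Condition on the primary data. Let $J$ be the selected set and $B=J\cap N$. Let $P$ be the distribution of $(X_J,Y)$, and let $Q$ be the product of the distributions of $X_B$ and $(X_{J\setminus B},Y)$. Under $Q$ the features are still independent. Those in $B$ are null, and those that were null in the follow-up study remain null. So the proportion $T\in[0,1]$ of false replicability claims has mean at most $q$ under $Q^n$. Since $J\setminus B\subseteq N^c$, (\ref{shearer}) bounds the Kullback--Leibler divergence:
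$$KL(P^n,Q^n)=n\,I(X_B;X_{J\setminus B},Y)\le n\sum_{j\in B}d_j.$$
The mean of the right side over the primary data is at most $\eta$.

Let $\mathrm{kl}(x,y)$ be the divergence between Bernoulli distributions with means $x$ and $y$. By data processing, $\mathrm{kl}(E_{P^n}T,E_{Q^n}T)\le KL(P^n,Q^n)$. Average over the primary data and use the joint convexity of $\mathrm{kl}$. If the replicability FDR equals $x>q$, we obtain
$$\eta\ge\mathrm{kl}(x,q)=\int_q^x\frac{x-y}{y(1-y)}\,dy\ge\frac{(x-q)^2}{2x}.$$
Hence $x\le q+\eta+(\eta^2+2q\eta)^{1/2}\le q+\sqrt{2q\eta}+2\eta$. For the FWER, let $T$ be the indicator of at least one false claim.

For the converse, let $t\le1$ and $m=\lceil1/t\rceil$. Let the features be independent fair signs, and let $Y$ be the sign of their sum $L$, with ties broken at random. Since $EL^2=m$ and $EL^4\le3m^2$, H\"older's inequality gives
$$\beta:=E(X_jY)=E|L|/m\ge(3m)^{-1/2}\ge(t/6)^{1/2}.$$
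Let all features be null in the primary study, with independent uniform $p$-values, and follow up the feature $j$ with the smallest one. Each feature is selected with probability $1/m\le t$. Reject if
$$\sum_{i=1}^nX_{ij}(Y_i-\bar Y)\ge\sqrt{2n\log(1/q)}.$$
By Hoeffding's inequality conditional on the outcomes, this test has level $q$ for any independent $\pm1$ variables $X_j$ and $Y$. In our model the left side equals $n\beta+O_P(\sqrt n)$, and $\sqrt n\beta\to\infty$ when $nt\to\infty$. So a false replicability claim is made with probability tending to one.

\begin{thebibliography}{99}

\bibitem{BH95}
Benjamini, Y. and Hochberg, Y. (1995).
\newblock Controlling the false discovery rate: a practical and powerful approach to multiple testing.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 57:289--300.

\bibitem{BY01}
Benjamini, Y. and Yekutieli, D. (2001).
\newblock The control of the false discovery rate in multiple testing under dependency.
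\newblock {\em The Annals of Statistics}, 29:1165--1188.

\bibitem{BH13}
Bogomolov, M. and Heller, R. (2013).
\newblock Discovering findings that replicate from a primary study of high dimension to a follow-up study.
\newblock {\em Journal of the American Statistical Association}, 108:1480--1492.

\bibitem{BH18}
Bogomolov, M. and Heller, R. (2018).
\newblock Assessing replicability of findings across two studies of multiple features.
\newblock {\em Biometrika}, 105:505--516.

\bibitem{BH23}
Bogomolov, M. and Heller, R. (2023).
\newblock Replicability across multiple studies.
\newblock {\em Statistical Science}, 38:602--620.

\bibitem{Bombieri71}
Bombieri, E. (1971).
\newblock A note on the large sieve.
\newblock {\em Acta Arithmetica}, 18:401--404.

\bibitem{CGFS86}
Chung, F. R. K., Graham, R. L., Frankl, P. and Shearer, J. B. (1986).
\newblock Some intersection theorems for ordered sets and graphs.
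\newblock {\em Journal of Combinatorial Theory, Series A}, 43:23--37.

\bibitem{DSD25}
Djordjilovi\'c, V., Sofer, T. and Dreyfuss, J. M. (2025).
\newblock Directional replicability: when can the factor of two be omitted.
\newblock arXiv:2510.11273.

\bibitem{GRW06}
Genovese, C. R., Roeder, K. and Wasserman, L. (2006).
\newblock False discovery control with $p$-value weighting.
\newblock {\em Biometrika}, 93:509--524.

\bibitem{HBB14}
Heller, R., Bogomolov, M. and Benjamini, Y. (2014).
\newblock Deciding whether follow-up studies have replicated findings in a preliminary large-scale omics study.
\newblock {\em Proceedings of the National Academy of Sciences}, 111:16262--16267.

\bibitem{HBBS15}
Heller, R., Bogomolov, M., Benjamini, Y. and Sofer, T. (2015).
\newblock Testing for replicability in a follow-up study when the primary study hypotheses are two-sided.
\newblock arXiv:1503.02278.

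\bibitem{IWR24}
Ignatiadis, N., Wang, R. and Ramdas, A. (2024).
\newblock E-values as unnormalized weights in multiple testing.
\newblock {\em Biometrika}, 111:417--439.

\bibitem{Johnson62}
Johnson, S. M. (1962).
\newblock A new upper bound for error-correcting codes.
\newblock {\em IRE Transactions on Information Theory}, 8:203--207.

\bibitem{LR76}
Lai, T. L. and Robbins, H. (1976).
\newblock Maximally dependent random variables.
\newblock {\em Proceedings of the National Academy of Sciences}, 73:286--288.

\bibitem{Simes86}
Simes, R. J. (1986).
\newblock An improved Bonferroni procedure for multiple tests of significance.
\newblock {\em Biometrika}, 73:751--754.

\bibitem{Tosh21}
Tosh, C., Greengard, P., Goodrich, B., Gelman, A., Vehtari, A. and Hsu, D. (2021).
\newblock The piranha problem: large effects swimming in a small pond.
\newblock arXiv:2105.13445.

\bibitem{Wang22}
Wang, J., Gui, L., Su, W. J., Sabatti, C. and Owen, A. B. (2022).
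\newblock Detecting multiple replicating signals using adaptive filtering procedures.
\newblock {\em The Annals of Statistics}, 50:1890--1909.

\bibitem{ZSR18}
Zhao, Q., Small, D. S. and Rosenbaum, P. R. (2018).
\newblock Cross-screening in observational studies that test many hypotheses.
\newblock {\em Journal of the American Statistical Association}, 113:1070--1084.

\end{thebibliography}
\end{document}
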